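# Pattern-by-pattern learning when the missing rate shifts: minimax exponents for discrete inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern-by-pattern classifier uses a separate predictor for each of the $2^d$ missing patterns. We study how well these predictors can be fitted from $n$ incomplete observations when the inputs take values in a finite alphabet and their law is arbitrary. Entries are missing independently and completely at random, at a known rate $\eta$ during training and a known rate $\eta'$ at prediction time. For $\eta\le\eta'$, let $\theta=\log(1-\eta)/\log(1-\eta')$.

Firstly, we prove that the mean of any bounded, vector-valued, pattern-dependent statistic can be estimated with squared error $(d^\theta/n)^{1/(1+\theta)}+d/n$, up to logarithms and on average over test patterns. For binary inputs and $C\log^2n\le d\le n^\theta/C$, this is optimal up to logarithms for some statistics. Secondly, in the same range and in the worst case over pattern-dependent features, we obtain the exponent of $n$ in three classification problems. It is $1/(1+\theta)$ for ridge logistic regression, and $1/(2+2\theta)$ for hinge-loss minimization in fixed feature dimension and for threshold tuning. Finally, if $\eta>\eta'$, exponentially many observations in $d$ can be necessary. The main tool is a sharp entropy contraction inequality for matrix-valued functions of the pattern. We do not give an efficient algorithm.

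**Keywords:** missing values, pattern-by-pattern prediction, missingness shift, minimax rates, strong data processing inequality.

**Notations.** For $m\in\{0,1\}^d$, $\mathrm{obs}(m)=\{j:m_j=0\}$. We abbreviate *pattern-by-pattern* as *p-b-p*. The symbol $\lesssim$ hides a constant depending only on $\theta$. We write $\preceq$ for the positive semi-definite order and $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$. Let $\Phi(x)=x\log x$. For a random matrix $F\succeq0$ with finitely many values,
$$\mathrm{Ent}(F):=\mathbb E\operatorname{tr}\Phi(F)-\operatorname{tr}\Phi(\mathbb EF).$$

## 1 Preliminaries on pattern-by-pattern learning

Let $U=(X,Y)$ have law $P$, with $X\in\mathcal X^d$ and $Y\in\{-1,1\}$. Under a missing pattern $m$, only $U_m:=(X_{\mathrm{obs}(m)},Y)$ is recorded. To fit the predictor attached to $m$, one needs quantities such as risks and gradients, which are expectations of functions of $U_m$.

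**Definition 1.1** (Pattern-wise statistic)**.** A *pattern-wise statistic* is a family $\varphi=(\varphi_m)_{m\in\{0,1\}^d}$ in which $\varphi_m(U)$ depends only on $U_m$ and lies in the Euclidean unit ball of $\mathbb R^k$. Its mean is $\mu_P(m):=\mathbb E_P[\varphi_m(U)]$.

The dimension $k$ is arbitrary, and the functions attached to different patterns need not be related.

**Example 1.2.** If $h_m$ is a classifier for pattern $m$, then $\varphi_m=\mathbb 1\{Y\ne h_m(X_{\mathrm{obs}(m)})\}$ gives its error rate. The gradient of a logistic loss on bounded features is another example. So is a kernel mean embedding of the law of $U_m$, for any kernel bounded by one.

## 2 Prediction under a shift of the missing rate

**Setting.** Data gathered for training are often more complete than those met in deployment. We therefore allow two missing rates.

**Assumption 1** (Discrete inputs)**.** The alphabet $\mathcal X$ has $q\ge2$ elements. We set $H:=\log(2q^d)$.

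**Assumption 2** (MCAR with two rates)**.** A training pattern $M$ has i.i.d. Bernoulli$(\eta)$ entries, and a test pattern $M'$ has i.i.d. Bernoulli$(\eta')$ entries. Patterns are independent of $(X,Y)$, and the rates $\eta,\eta'\in(0,1)$ are known.

The training sample $\mathcal D_n^\star$ consists of $n$ independent copies of $(M,U_M)$. With $p'_m:=\mathbb P(M'=m)$, the minimax risk is
$$r_n(\varphi):=\inf_{\widehat\mu}\ \sup_P\ \mathbb E\sum_m p'_m\,\|\widehat\mu(m)-\mu_P(m)\|^2,$$
where the supremum runs over all laws on $\mathcal X^d\times\{-1,1\}$.

**Problem.** A training row contains all the coordinates observed in a test input with probability $(1-\eta(1-\eta'))^d$. With a polynomial sample size, there is thus typically no row on which $\varphi_{M'}$ can even be evaluated. Information must be shared between patterns, although no model is available for doing so.

### 2.1 (Related work) Rates with missing values

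Pattern submodels were studied by Fletcher Mercaldo and Blume (2020). The p-b-p bounds of Ayme et al. (2022) grow with the number of likely patterns. Reyero Lobo (2023) and Reyero Lobo et al. (2024) avoid this cost for linear discriminant analysis under MCAR, because that model is preserved on each pattern. They also show that neither the logistic model nor linear separability is preserved. This motivates the model-free formulation above.

Other works train on incomplete data for a complete-data target. Sell et al. (2024) treat nonparametric classification under structural assumptions, and Choudhury et al. (2026) estimate a well-specified logistic parameter. Kou et al. (2027) show that learning halfspaces with margin $\gamma$ takes $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ erased examples. Exponents that depend on the erasure rate also appear in population recovery, where the targets are point probabilities (Polyanskiy et al., 2017).

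Shifts of the missingness mechanism were considered by Zhou et al. (2023) and Zhu et al. (2023). We are not aware of an earlier distribution-free minimax rate for $0<\eta<\eta'$.

### 2.2 (Baselines) The two endpoints

With complete training data, empirical means give $r_n(\varphi)\le1/n$.

When $\eta=\eta'$ and $k=1$, the pairs $(M,\varphi_M(U))$ form a regression sample. Its regression function lies in the convex hull of $e^H$ known functions, so convex aggregation (Juditsky and Nemirovski, 2000) gives the rate $\sqrt{H/n}$. The same rate is available when $\eta<\eta'$, by erasing further training entries. We show that this reduction loses a power of $n$.

## 3 Contributions

### 3.1 Introduction

Write $\rho=1-\eta$ and $\rho'=1-\eta'$. Except in Section 3.5, we suppose $\eta\le\eta'$ and set
$$\theta:=\frac{\log\rho}{\log\rho'}\in(0,1].$$
If a set of coordinates is fully observed with probability $p$ at prediction time, it is fully observed with probability $p^\theta$ in training. We prove that this relation governs the worst case over all laws and all pattern-wise statistics.

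### 3.2 (Estimation) Pattern-wise means

**Theorem 3.1** (Distribution-free upper bound)**.** *Under Assumptions 1 and 2 with $\eta\le\eta'$, every pattern-wise statistic satisfies, for all $n,d\ge1$,*
$$r_n(\varphi)\lesssim\varepsilon_n:=\left(\frac{H^\theta\log(en)}{n}\right)^{\frac1{1+\theta}}+\frac{H\log(en)}{n}.$$

*Proof.* See Appendix B. □

The bound does not depend on $k$. For example, with 20% of entries missing in training and 36% at prediction time, $\theta=1/2$ and the rate is $n^{-2/3}$.

For the proof, we couple the patterns. Given $M$, we obtain $M'$ by keeping each observed coordinate independently with probability $\rho'/\rho$.

**Proposition 3.2** (Entropy contraction)**.** *Under this coupling, let $F\succeq0$ be a finitely valued random matrix that is conditionally independent of $M$ given $M'$. Then*
$$\mathrm{Ent}(\mathbb E[F\mid M])\le\theta\,\mathrm{Ent}(F).$$

*Proof.* See Appendix B.1. □

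Equality holds when $F$ is the indicator that a fixed set is observed under $M'$. For scalar $F$, this is a strong data processing inequality in the sense of Ahlswede and Gács (1976), and we claim no novelty in that case. Matrices are needed because the statistics of different patterns can be correlated in arbitrary ways.

**Outline of the proof of Theorem 3.1.** Put a prior on $P$ and consider three quantities:

- the posterior variance $V$ of $\mu_P$;
- its expected decrease $\Delta$ after one more training row;
- the information $I$ that this row carries about an unseen complete observation.

A training row can be used to evaluate the statistics of all its sub-patterns. Proposition 3.2 implies, roughly, that if the uncertainty is spread over $j$ directions, then these sub-patterns explore $j^{1-\theta}$ of them. This yields $V^2\lesssim I^\theta\Delta^{1-\theta}$, up to a logarithm and lower-order terms (Lemma B.2). On average over time, $I$ is at most of order $H/n$ and $\Delta$ of order $V/n$, which gives the rate.

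The use of a total information budget follows Yang and Barron (1999) and Russo and Van Roy (2016). Nikolov et al. (2013) treat large and small eigenvalues separately in a related query-answering problem.

**Remark 3.3** (Two extensions)**.** With coordinate-wise rates $\eta_j\le\eta_j'$, the proof is unchanged for $\theta=\max_j\log(1-\eta_j)/\log(1-\eta_j')$. The theorem also covers $X\in[0,1]^d$ when each $\varphi_m$ is $L$-Lipschitz for the sup norm, with $L\ge1$. Rounding the observed entries to a grid of mesh $1/(nL)$ moves $\mu_P$ by at most $1/n$ and gives $H=O(d\log(2nL))$.

### 3.3 (Classification) Logistic regression, hinge loss and thresholds

For each pattern, let $\psi_m=\psi_m(X_{\mathrm{obs}(m)})$ be a given feature vector in the unit ball of $\mathbb R^k$. It may consist of rescaled observed entries, imputed values or any other embedding. We consider three p-b-p problems.

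1. **Ridge logistic regression.** For $\gamma\in(0,1]$, minimize over $\beta\in\mathbb R^k$
$$R_m(\beta)=\mathbb E\log\big(1+e^{-Y\langle\beta,\psi_m\rangle}\big)+\tfrac\gamma2\|\beta\|^2.$$
2. **Convex surrogate loss.** For a convex 1-Lipschitz function $f$, such as the hinge loss, minimize $R_m(\beta)=\mathbb Ef(Y\langle\beta,\psi_m\rangle)$ over $\|\beta\|\le1$.
3. **Threshold tuning.** Given a score $s_m(X_{\mathrm{obs}(m)})\in\{0,\dots,K-1\}$, minimize over $\beta\in\{0,\dots,K\}$ the misclassification probability $R_m(\beta)$ of the rule that predicts $1$ when $s_m\ge\beta$.

A procedure returns a parameter $\widehat\beta_m$ for every pattern. Its excess risk over the p-b-p oracle is
$$\mathcal E:=\mathbb E\sum_mp_m'\big(R_m(\widehat\beta_m)-\inf_\beta R_m(\beta)\big).$$

**Theorem 3.4** (P-b-p oracle inequalities)**.** *Under Assumptions 1 and 2 with $\eta\le\eta'$, there are procedures for the three problems such that, for every law $P$, respectively,*
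$$\mathcal E\lesssim\gamma^{-2}\log(en)\,\varepsilon_n,\qquad\mathcal E\lesssim k\log(en)\sqrt{\varepsilon_n},\qquad\mathcal E\lesssim\log(2K)\sqrt{\varepsilon_n}.$$

*Proof.* See Appendix C. □

None of these models has to be well specified on any pattern. The reduction from convex optimization to mean estimation is standard in statistical query learning (Feldman et al., 2017).

### 3.4 (Optimality) Lower bounds

**Theorem 3.5** (Matching exponents)**.** *Grant Assumption 2 with $\eta\le\eta'$, and let $\mathcal X=\{-1,1\}$. There are $c,C_0>0$, depending only on $(\eta,\eta')$, with the following property. Suppose $C_0\log^2n\le d\le n/C_0$, and set $\varepsilon_n^\star:=(d^\theta/n)^{1/(1+\theta)}$. Then:*

- *some scalar pattern-wise statistic has $r_n(\varphi)\ge c\,\varepsilon^\star_n/\log^2n$;*
- *for some scalar features $\psi_m$, every procedure has $\sup_P\mathcal E\ge c\gamma\,\varepsilon_n^\star/\log^2n$ for ridge logistic regression, and $\sup_P\mathcal E\ge c\sqrt{\varepsilon_n^\star}/\log^2n$ for the hinge loss;*
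- *for some scores that are affine in the observed entries and take $O(\log n)$ values, every procedure has $\sup_P\mathcal E\ge c\sqrt{\varepsilon_n^\star}/\log^2n$ for threshold tuning.*

*Proof.* See Appendix D.1. □

If moreover $d\le n^\theta$, then $\varepsilon_n\lesssim\varepsilon_n^\star\log(en)$. In this range, for binary inputs,
$$\sup_\varphi r_n(\varphi)=\left(\frac{d^\theta}{n}\right)^{\frac1{1+\theta}}\quad\text{up to logarithmic factors}.$$

The case $\eta=\eta'$ applies to any method that first masks the training set once to the test rate and discards the masked entries. Its worst-case estimation error is at least $\sqrt{d/n}$ up to logarithms, however complete the original data were.

### 3.5 (Opposite shift) Test inputs more complete than training inputs

**Proposition 3.6** (Exponential sample size)**.** *Grant Assumption 2 with $\eta'<\eta$, and let $q=2$. There is $c>0$, depending only on $(\eta,\eta')$, such that for all large $d$ some scalar pattern-wise statistic satisfies $r_n(\varphi)\ge1/2$ for every $n\le e^{cd}$.*

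*Proof.* See Appendix D.2, which uses the coset coding of Ozarow and Wyner (1984). □

Thus the exponent decreases continuously from $1$ to $1/2$ as $\eta$ increases from $0$ to $\eta'$. Beyond that point, no guarantee polynomial in $d$ holds for all statistics.

## 4 Conclusion

For discrete inputs with independent MCAR entries, the three p-b-p problems above need neither a model preserved across patterns nor exponentially many observations, provided that $\eta\le\eta'$. Their worst-case exponents are determined by $\theta$.

Several questions remain open.

- The estimator comes from a minimax theorem, and we do not know how to compute it efficiently.
- The bounds need not match when $d>n^\theta$.
- The logistic and hinge lower bounds use nonlinear features, so raw covariates may allow faster rates.
- The upper bound does not cover 0–1 risk minimization over all halfspaces on each pattern.

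## A Inequalities

We use three standard facts about symmetric matrices.

**(F1)** For $F\succeq0$ and $W\succ0$, Klein's inequality states that $\operatorname{tr}\Phi(F)\ge\operatorname{tr}(F\log W)+\operatorname{tr}F-\operatorname{tr}W$.

**(F2)** The map $\operatorname{tr}\Phi$ is convex, and $(F,W)\mapsto\operatorname{tr}F(\log F-\log W)$ is jointly convex (Lindblad, 1974). Hence $\mathrm{Ent}$ is a convex functional of the random matrix (see also Chen and Tropp, 2014).

**(F3)** If $F_u=F_0+uD\succ0$, then
$$\frac{d^2}{du^2}\operatorname{tr}\Phi(F_u)=\int_0^\infty\operatorname{tr}\big[D(F_u+s)^{-1}D(F_u+s)^{-1}\big]\,ds.$$

**Lemma A.1** (Change of measure)**.** *Let $I=\mathrm{KL}(\nu\|\nu_0)$. If $|g|\le B$, $\mathbb E_{\nu_0}g=0$ and $\mathbb E_{\nu_0}g^2\le s$, then $\mathbb E_\nu g\le2\sqrt{sI}+2BI$.*

*Proof.* We may assume $I>0$. For $0<\lambda\le1/B$, we have $e^{\lambda g}\le1+\lambda g+\lambda^2g^2$. The Donsker–Varadhan inequality then gives $\lambda\mathbb E_\nu g\le I+\lambda^2s$. Take $\lambda=\min(\sqrt{I/s},1/B)$. □

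## B Proofs of Section 3.2

Throughout this appendix, $(M,M')$ is coupled as in Section 3.2.

### B.1 Proof of Proposition 3.2

Replacing $F$ by $\mathbb E[F\mid M']$ leaves the left side unchanged and cannot increase the right side. We may therefore assume that $F$ is a function of $M'$. By continuity, we may also assume that it is positive definite.

**One coordinate.** Let $F_0$ and $F_1$ be the values of $F$ when the coordinate is, respectively, missing and observed under $M'$. Put
$$F_u=(1-u)F_0+uF_1,\qquad D=F_1-F_0,\qquad h(u)=\operatorname{tr}\Phi(F_u),\qquad t=\rho'/\rho.$$
Taylor's formula gives
$$\mathrm{Ent}(F)=(1-\rho')h(0)+\rho'h(1)-h(\rho')=\int_0^1\kappa_1(u)h''(u)\,du,$$
$$\mathrm{Ent}(\mathbb E[F\mid M])=(1-\rho)h(0)+\rho h(t)-h(\rho')=\int_0^1\kappa_2(u)h''(u)\,du,$$
where
$$(\kappa_1(u),\kappa_2(u))=\begin{cases}\big(u(1-\rho'),\ u(1-\rho)\big)&\text{if }u\le\rho',\\ \big(\rho'(1-u),\ \rho'(1-u/t)_+\big)&\text{if }u\ge\rho'.\end{cases}$$
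Since $t\le1$, the ratio $\kappa_2/\kappa_1$ is non-increasing on $(0,1)$.

By (F3) and a change of variable,
$$uh''(u)=\int_0^\infty\operatorname{tr}\big[D(F_u/u+s)^{-1}D(F_u/u+s)^{-1}\big]\,ds.$$
The matrix $F_u/u=F_1+(1/u-1)F_0$ decreases with $u$. Moreover, $0\preceq A\preceq B$ implies $\operatorname{tr}(DADA)\le\operatorname{tr}(DADB)\le\operatorname{tr}(DBDB)$. Thus $uh''(u)$ is non-decreasing.

Chebyshev's inequality for oppositely ordered functions, under the finite measure $\kappa_1(u)\,du/u$, now yields
$$\int_0^1\kappa_2h''\le\frac{\int_0^1\kappa_2(u)\,du/u}{\int_0^1\kappa_1(u)\,du/u}\int_0^1\kappa_1h''=\frac{-\rho'\log\rho}{-\rho'\log\rho'}\int_0^1\kappa_1h''.$$
This is the claim for $d=1$.

**Several coordinates.** Let $\mathrm{Ent}_{M_j}$ denote entropy with respect to $M_j$ alone, and define $\mathrm{Ent}_{M'_j}$ likewise. The pairs $(M_j,M_j')$ are independent, so
$$\begin{aligned}\mathrm{Ent}(\mathbb E[F\mid M])&=\sum_j\mathbb E\,\mathrm{Ent}_{M_j}\big(\mathbb E[F\mid M_{\le j}]\big)&&\text{(telescoping)}\\&\le\theta\sum_j\mathbb E\,\mathrm{Ent}_{M'_j}\big(\mathbb E[F\mid M_{<j},M_j']\big)&&\text{(case }d=1)\\&\le\theta\sum_j\mathbb E\,\mathrm{Ent}_{M'_j}\big(\mathbb E[F\mid M'_{\le j}]\big)=\theta\,\mathrm{Ent}(F).\end{aligned}$$
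The last inequality is (F2). Indeed, $\mathbb E[F\mid M_{<j},M'_j]$ is the average of $\mathbb E[F\mid M'_{\le j}]$ over the law of $M'_{<j}$ given $M_{<j}$. □

### B.2 A spectral lemma

**Lemma B.1.** *Let $\ell\ge1$ and $\tau\in[e^{-\ell},1]$. Let $\zeta$ be a finitely valued random vector with $\|\zeta\|\le1$, conditionally independent of $M$ given $M'$. Suppose that $\zeta=\zeta_1+\zeta_2$ and that there are matrices $S_m\succeq0$ with*
$$\zeta_1\otimes\zeta_1\preceq S_M,\qquad\mathbb E[\zeta_2\otimes\zeta_2]\preceq\tau\bar S,\qquad\text{where }\bar S:=\mathbb ES_M.\tag{1}$$
*Put $\Sigma=\mathbb E[\zeta\otimes\zeta]$, $a=\operatorname{tr}\bar S$ and $b=\operatorname{tr}(\bar S\Sigma)$. Then $\operatorname{tr}\Sigma\le4a$ and, for some $C_1$ depending only on $\theta$,*
$$\operatorname{tr}\Sigma\le C_1\Big[\ell\tau a+e^{-\ell}+\big(\ell^{1-\theta}a^\theta b^{1-\theta}\big)^{\frac1{2-\theta}}\Big].\tag{2}$$

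*Proof.* First, $\operatorname{tr}\Sigma\le2\mathbb E\|\zeta_1\|^2+2\mathbb E\|\zeta_2\|^2\le4a$. This also proves (2) for $\theta=1$, so assume $\theta<1$.

**Step 1: one band of eigenvalues.** Let $E\neq0$ be a spectral projector of $\Sigma$ whose eigenvalues lie in $[\sigma_-,\sigma_+]$, with $0<\sigma_-\le1$. Set
$$v=\operatorname{tr}(E\Sigma),\qquad a_E=\operatorname{tr}(E\bar S),\qquad\lambda=a_E/v.$$
We claim that
$$(1-\theta)\log\frac v{\sigma_+}\le\log\lambda+5+2\tau\lambda\log\frac5{\sigma_-}.\tag{3}$$

Conditions (1) are preserved when vectors are projected by $E$ and $S_m$ is replaced by $ES_mE$. In this step we work on the range of $E$ and keep the same notation. The first bound of the lemma gives $\lambda\ge1/4$.

Let $F=\zeta\otimes\zeta$, $x=\|\zeta\|^2$ and $W=\Sigma+S_M/\lambda$. Then $\mathbb Ex=v$ and $\mathbb E\operatorname{tr}W=2v$. By Jensen's inequality,
$$\mathrm{Ent}(F)=\mathbb E[x\log x]-\operatorname{tr}\Phi(\Sigma)\ge v\log(v/\sigma_+).\tag{4}$$
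Proposition 3.2 and (F1) give
$$(1-\theta)\mathrm{Ent}(F)\le\mathbb E\operatorname{tr}\Phi(F)-\mathbb E\operatorname{tr}\Phi(\mathbb E[F\mid M])\le\mathbb E\big[x\log x-\langle\zeta,(\log W)\zeta\rangle\big]+v.\tag{5}$$

The bracket vanishes if $x=0$. Otherwise it equals
$$\int_0^\infty\Big(\langle\zeta,(W+s)^{-1}\zeta\rangle-\frac x{x+s}\Big)ds.$$
For $s\ge x/\lambda$, we bound the first term by $x/s$. This part of the integral is at most $x\log(1+\lambda)$.

For $s<x/\lambda$, we use $\zeta_1\otimes\zeta_1\preceq\lambda W$ and $W\succeq\sigma_-\mathrm{Id}$ to get
$$\langle\zeta,(W+s)^{-1}\zeta\rangle\le2\lambda+\frac{2\|\zeta_2\|^2}{\sigma_-+s}.$$
Since $x/\lambda\le4$, this part is at most $2x+2\|\zeta_2\|^2\log(5/\sigma_-)$.

Finally, $\mathbb E\|\zeta_2\|^2\le\tau\lambda v$ and $1+\lambda\le5\lambda$. Inserting these bounds in (5), using (4) and dividing by $v$ proves (3).

**Step 2: very small eigenvalues.** Let $z_0=\exp(-24\ell/(1-\theta))$. Split $(0,z_0]$ into the bands $(z^2,z]$ with $z=z_0^{2^i}$, $i\ge0$. There are three cases.

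- The bands with $v\le\sqrt z$ contribute at most $2\sqrt{z_0}\le2e^{-\ell}$ to $\operatorname{tr}\Sigma$ in total.
- A band with $\lambda\ge1/\tau$ has $v\le\tau a_E$.
- In any other band, $\log\lambda+5\le6\ell\le\frac{1-\theta}4\log\frac1z$ and $\log(v/z)\ge\frac12\log\frac1z$. Then (3) gives $\frac{1-\theta}4\log\frac1z\le6\tau\lambda\log\frac1z$, that is, $v\le24\tau a_E/(1-\theta)$.

The $a_E$ sum to at most $a$, so these bands contribute $\lesssim\tau a+e^{-\ell}$.

**Step 3: the other eigenvalues.** Cover $(z_0,1]$ by $J\lesssim\ell$ disjoint bands $(\sigma,2\sigma]$ with $z_0\le\sigma<1$. If $2\tau\lambda\log(5/\sigma)\ge1$, then $v\lesssim\ell\tau a_E$.

Otherwise, (3) gives $(v/2\sigma)^{1-\theta}\le e^6a_E/v$. With $b_E:=\operatorname{tr}(\bar SE\Sigma)\ge\sigma a_E$, we obtain
$$v^{2-\theta}\le2e^6a_E^\theta b_E^{1-\theta}.$$
Summing over these last bands and applying Hölder's inequality twice,
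$$\Big(\sum v\Big)^{2-\theta}\le J^{1-\theta}\sum v^{2-\theta}\lesssim\ell^{1-\theta}a^\theta b^{1-\theta}.$$
Adding all the contributions proves (2). □

### B.3 The effect of one observation

Let $\pi$ be a finitely supported distribution over laws, and draw $P\sim\pi$. Given $P$, let $U$ and $\widetilde U$ be independent with law $P$. Let $Q$ be their common marginal law, and put $O=(M,U_M)$. Define
$$V=\sum_mp'_m\mathbb E\|\mu_P(m)-\mu_Q(m)\|^2,\qquad\Delta=\sum_mp'_m\mathbb E\big\|\mathbb E[\mu_P(m)\mid O]-\mu_Q(m)\big\|^2.$$
Let $I$ be the mutual information between $\widetilde U$ and $O$. Note that $V\le1$.

**Lemma B.2.** *For every $\ell\ge1$,*
$$V\lesssim\sqrt{\ell\,I^\theta\Delta^{1-\theta}}+\ell I+\ell e^{-\ell/2}.$$

*Proof.* **Step 1: operators.** Define the contraction $\mathcal K:L^2(Q)\to L^2(\pi)$ by $(\mathcal Kg)(P)=\mathbb E_Pg-\mathbb E_Qg$. Let $\bar\varphi_{m,i}$ be the $i$-th coordinate of $\varphi_m$, centered under $Q$. For $\tau\in(0,1]$, define on $L^2(Q)$
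$$B_m=\sum_{i\le k}\bar\varphi_{m,i}\otimes\bar\varphi_{m,i},\qquad\Gamma_m=\mathbb E[B_{M'}\mid M=m],\qquad\Lambda_m=\Gamma_m(\Gamma_m+\tau)^{-1}.$$
Both $B_m$ and $\Gamma_m$ have trace at most one. Since $\mathrm{obs}(M')\subseteq\mathrm{obs}(M)$, the range of $\Lambda_m$ consists of centered functions of $U_m$. In particular $\Lambda_m\preceq\Pi_m$, where $\Pi_m$ is conditional expectation given $U_m$.

Given $M'$, and independently of $M$, draw a unit eigenvector $\xi$ of $B_{M'}$ with probability equal to its eigenvalue. Set $\xi=0$ with the remaining probability. Then $\mathbb E[\xi\otimes\xi\mid M']=B_{M'}$. Put
$$\zeta=\mathcal K\xi,\qquad\zeta_1=\mathcal K\Lambda_M\xi,\qquad\zeta_2=\zeta-\zeta_1,\qquad S_m=\mathcal K\Lambda_m\mathcal K^*.$$
Conditions (1) hold because $\xi\otimes\xi\preceq\mathrm{Id}$, $\Lambda_m^2\preceq\Lambda_m$ and
$$(\mathrm{Id}-\Lambda_m)\Gamma_m(\mathrm{Id}-\Lambda_m)=\tau^2\Gamma_m(\Gamma_m+\tau)^{-2}\preceq\tau\Lambda_m.$$
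Here $\Sigma=\mathcal K\,\mathbb E[B_{M'}]\,\mathcal K^*$, so $\operatorname{tr}\Sigma=V$.

**Step 2: bound on $b$.** For centered $g\in L^2(\pi)$, we have $\mathbb E[g(P)\mid U_m]=\Pi_m\mathcal K^*g$. Applying this to the functions $\mathcal K\bar\varphi_{m',i}$ gives
$$\Delta=\mathbb E\operatorname{tr}(\mathcal K\Pi_M\mathcal K^*\Sigma)\ge\operatorname{tr}(\bar S\Sigma)=b.\tag{6}$$

**Step 3: bound on $a$.** Write $\Lambda_m(u,\tilde u)$ for the kernel of $\Lambda_m$ with respect to $Q$. Diagonalizing $\Lambda_m$ shows that $a=\mathbb E\Lambda_M(U,\widetilde U)$.

This random variable is a function of $(O,\widetilde U)$. It is bounded in absolute value by $4/\tau$, because $0\preceq\Lambda_m\preceq\Gamma_m/\tau$ and $\Gamma_m(u,u)\le4$. Under the product of the laws of $O$ and $\widetilde U$, it has mean zero and second moment $\mathbb E\operatorname{tr}\Lambda_M^2\le1/\tau$. Lemma A.1 therefore gives
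$$a\le2\sqrt{I/\tau}+8I/\tau.\tag{7}$$

**Step 4: choice of $\tau$.** Let $C_2=\max(40,22C_1)$. We may assume that $V\ge C_2\ell\max(I,e^{-\ell/2})$, since the lemma holds otherwise. In particular $I\le1$. With $\tau=1$, the bound $V\le4a$ and (7) give $0<V\le40\sqrt I$.

Now choose
$$\tau=\frac{V^2}{C_2^2\ell^2I}\in[e^{-\ell},1].$$
Then $\sqrt{I/\tau}=C_2\ell I/V\le1$. By (7), $a\le10C_2\ell I/V$, and so $\ell\tau a\le10V/C_2$. We also have $e^{-\ell}\le V/C_2$.

The first two terms of (2) thus contribute at most $V/2$. Using (6) in the third term,
$$V^{2-\theta}\lesssim\ell^{1-\theta}(\ell I/V)^\theta\Delta^{1-\theta}.$$
This is $V^2\lesssim\ell I^\theta\Delta^{1-\theta}$. □

### B.4 Proof of Theorem 3.1

There are finitely many possible samples, so the estimators with values in the unit ball form a compact convex set. The risk is convex and continuous in the estimator, and linear in the prior. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk uniformly over finitely supported priors.

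Fix such a prior. Let $V_i,\Delta_i,I_i$ be the quantities of Appendix B.3 for the posterior after $i$ observations. The Bayes risk is $v_i=\mathbb EV_i$, and the law of total variance gives $\mathbb E\Delta_i=v_i-v_{i+1}$.

Let $\widetilde U$ be one complete observation from $P$, independent of the sample given $P$. Then $\mathbb EI_i$ is the conditional mutual information between $\widetilde U$ and observation $i+1$, given the first $i$ observations. By the chain rule, $\sum_i\mathbb EI_i$ is at most the entropy of $\widetilde U$, hence at most $H$.

Take $\ell=2\log(en)$ and $2\le N\le n$. Average Lemma B.2 over the data and over $\lfloor N/2\rfloor\le i<N$. The sequence $v_i$ is non-increasing, and $(x,y)\mapsto\sqrt{x^\theta y^{1-\theta}}$ is concave. Hence
$$v_N\le C_3\left[\Big(\frac{\ell H^\theta}N\Big)^{1/2}v_{\lfloor N/2\rfloor}^{(1-\theta)/2}+\frac{\ell H}N\right],\tag{8}$$
where $C_3$ depends only on $\theta$.

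Set $t_N=(\ell H^\theta/N)^{1/(1+\theta)}+\ell H/N$. We have
$$v_1\le1\le t_1,\qquad t_{\lfloor N/2\rfloor}\le3t_N,\qquad(\ell H^\theta/N)^{1/2}\le t_N^{(1+\theta)/2}.$$
Choose $C\ge1$ such that $C_3(\sqrt{3C}+1)\le C$. By induction, (8) gives $v_N\le Ct_N$ for all $N\le n$. Taking $N=n$ finishes the proof. □

## C Proof of Theorem 3.4

In the first two problems, we split the sample into $T$ blocks and make one query per block. If $n<T$, the output $\widehat\beta_m=0$ already satisfies the stated bounds, so assume $n\ge T$. Given the earlier blocks, the current iterates for all patterns are fixed and define a pattern-wise statistic. By Theorem 3.1, its mean is estimated with average squared error $\lesssim\varepsilon_{\lfloor n/T\rfloor}\le2T\varepsilon_n$.

**Logistic regression.** The gradient of the data term is the mean of $-Y\psi_m/(1+e^{Y\langle\beta,\psi_m\rangle})$, which lies in the unit ball. The function $R_m$ is $\gamma$-strongly convex and 2-smooth. A gradient step of size $1/2$ with gradient error $\omega$ therefore satisfies
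$$R_m(\beta^+)-\inf R_m\le(1-\gamma/2)\big(R_m(\beta)-\inf R_m\big)+\|\omega\|^2/4.$$
Start from $0$ and take $T=\lceil2\gamma^{-1}\log(en)\rceil$ steps. Averaging over patterns and data gives $\mathcal E\lesssim1/n+T\varepsilon_n/\gamma$.

**Convex surrogate loss.** For each pattern, start from the unit ball and let $\beta_i$ be the centroid of the current convex body. With $z=Y\langle\beta_i,\psi_m\rangle$ and a subgradient $f'$ of $f$, query the statistic
$$\big(f'(z)Y\psi_m,\ f(z)-f(0)\big)/\sqrt2.$$
This provides an estimate $\widehat g_i$ of a subgradient $g_i$ of $R_m$, and an estimate of $R_m(\beta_i)$. Keep the halfspace $\{\beta:\langle\widehat g_i,\beta-\beta_i\rangle\le0\}$, or any halfspace through $\beta_i$ if $\widehat g_i=0$.

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). Let $\beta^\star$ be a minimizer. After $T=\lceil3k\log(en)\rceil$ steps, some point $\beta$ of the ball with center $(1-1/n)\beta^\star$ and radius $1/n$ has been removed, say at step $i$. Then $\langle\widehat g_i,\beta-\beta_i\rangle\ge0$, so
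$$R_m(\beta_i)\le R_m(\beta^\star)+2/n+2\|\widehat g_i-g_i\|.$$
Return the iterate with the smallest estimated risk. Its excess risk is at most $2/n$ plus four times the largest estimation error. Bounding the squared maximum by the sum of squares gives $\mathcal E\lesssim T\sqrt{\varepsilon_n}$.

**Thresholds.** Let $D=\lceil\log_2K\rceil$. Query the vector with coordinates $Y\mathbb 1\{s_m\in A\}/\sqrt{D+1}$, where $A$ ranges over the dyadic intervals of $\{0,\dots,2^D-1\}$. It has norm one.

We have $R_m(\beta)=\mathbb P(Y=1)-\mathbb E[Y\mathbb 1\{s_m\ge\beta\}]$, and the event $\{s_m\ge\beta\}$ splits into at most $D+1$ dyadic intervals. By Cauchy–Schwarz, the second term is estimated within $(D+1)\|\widehat\mu(m)-\mu_P(m)\|$, simultaneously for all $\beta$. The threshold with the smallest estimated risk thus has $\mathcal E\lesssim(D+1)\sqrt{\varepsilon_n}$. □

## D Proofs of Sections 3.4 and 3.5

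Constants in this appendix depend only on $(\eta,\eta')$.

### D.1 Proof of Theorem 3.5

**Step 1: parameters.** Let $c_1=1/(4+2e^{1/\rho'})$ and $c_0=c_1/4$. Let
$$w=\Big\lceil\max\Big(\frac1{\rho'},\ \log n,\ \frac{2\log n}{\log(1/\rho')}\Big)\Big\rceil,\qquad G=\Big\lfloor\frac d{w^2}\Big\rfloor,\qquad N_\star=\Big(\frac{nG}{w^2}\Big)^{\frac1{1+\theta}}.$$
Let $r$ be the largest even integer with $(\rho')^{-r}\le N_\star$.

For $C_0$ large enough, $G\ge4/c_1$ and $\sqrt{C_0}\,G\le N_\star\le n^2$. Enlarging $C_0$ if needed, we get $(\rho')^{-r}\ge G$ and $2\le r\le w$. Set
$$J=\lfloor(\rho')^{-r}/G\rfloor,\qquad\delta^2=\frac{c_0}{n\rho^r}.$$
Since $\rho=(\rho')^\theta$ and $\theta/(1+\theta)\le1/2$, we have
$$\tfrac12\le GJ(\rho')^r\le1,\qquad\delta^2J\le\frac{c_0}{w^2},\qquad\delta^2\ge\frac{c\,\varepsilon_n^\star}{\log^2n}.\tag{9}$$

**Step 2: sets of coordinates.** Form $G$ disjoint groups, each made of $r$ blocks of $w$ coordinates. A *transversal* of a group picks one coordinate from each block. For two independent uniform transversals,
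$$\mathbb E(\rho')^{-|T\cap T'|}=\Big(1+\frac{1/\rho'-1}w\Big)^r\le e^{1/\rho'}.$$
Conditioning on $T\ne T'$ can only lower this expectation. Since $J\le w^r$, each group contains $J$ distinct transversals whose average over distinct pairs obeys the same bound. Call this family $\mathcal T_g$ in group $g$, and let $\mathcal T=\bigcup_g\mathcal T_g$.

Let $N$ count the sets of $\mathcal T$ contained in $\mathrm{obs}(M')$. Then $\mathbb EN\in[1/2,1]$ and $\mathbb EN^2\le\mathbb EN+e^{1/\rho'}(\mathbb EN)^2$. Hence $\mathbb P(N\ge1)\ge2c_1$.

Call a pattern $m$ *active* if $\mathrm{obs}(m)$ contains a set of $\mathcal T$, and let $T(m)$ be the first such set in a fixed order.

**Step 3: laws.** Write $\chi_T(x)=\prod_{j\in T}x_j$. For $\sigma\in\{-1,1\}^{\mathcal T}$, let $F_g=\sum_{T\in\mathcal T_g}\sigma_T\chi_T$. Call $\sigma$ *admissible* if $\delta\|F_g\|_\infty\le1$ for all $g$. By Hoeffding's inequality and (9), the fraction of inadmissible $\sigma$ is at most
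$$2G\,2^{w^2}e^{-w^2/(2c_0)}\le1/2.$$

For admissible $\sigma$, define $P_\sigma$ as follows. The label $Y$ is uniform. Given $Y=y$, the groups are independent, and group $g$ has density $1+y\delta F_g$ with respect to the uniform law. The remaining coordinates are independent and uniform. Then $\mathbb E[Y\chi_T(X)]=\delta\sigma_T$ for every $T\in\mathcal T$.

**Step 4: information.** Draw $\sigma$ uniformly among admissible vectors. Under a pattern $m$, the observed density of group $g$ keeps only the terms with $T\subseteq\mathrm{obs}(m)$. Its $\chi^2$-divergence from the uniform law is $\delta^2$ times the number of these terms. The Kullback–Leibler divergence is additive over groups and bounded by $\chi^2$, so
$$I(\sigma;\mathcal D_n^\star)\le n\delta^2GJ\rho^r=c_0GJ.$$

The expected divergence of the posterior from the uniform law on $\{-1,1\}^{\mathcal T}$ is therefore at most $c_0GJ+\log2$. Superadditivity relative to a product law and Pinsker's inequality give
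$$\sum_T\mathbb E\big(\mathbb E[\sigma_T\mid\mathcal D_n^\star]\big)^2\le2c_0GJ+2.$$
For each $T$, we have $\mathbb P(M'\text{ is active and }T(M')=T)\le(\rho')^r\le1/(GJ)$. Consequently, any real-valued estimates $\widehat\sigma(m)$ satisfy
$$\mathbb E\sum_{m\text{ active}}p_m'\big(\widehat\sigma(m)-\sigma_{T(m)}\big)^2\ge2c_1-2c_0-2/G\ge c_1.\tag{10}$$

**Step 5: the four problems.** Set all features and scores to zero on inactive patterns. On an active pattern, let $\psi_m=\chi_{T(m)}$, and abbreviate $T=T(m)$.

*Means.* For $\varphi_m=Y\psi_m$, we have $\mu_P(m)=\delta\sigma_T$. By (10), $r_n(\varphi)\ge c_1\delta^2$.

*Logistic regression.* Here $R_m(\beta)=\log(2\cosh(\beta/2))-\beta\delta\sigma_T/2+\gamma\beta^2/2$. Its minimizer is $\sigma_T\beta_0$, where $\frac12\tanh(\beta_0/2)+\gamma\beta_0=\delta/2$. In particular $\beta_0\ge2\delta/5$. By strong convexity, the excess risk is at least $\frac{\gamma\beta_0^2}2(\widehat\beta_m/\beta_0-\sigma_T)^2$.

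*Hinge loss.* For $|\beta|\le1$, $R_m(\beta)=1-\beta\delta\sigma_T$. The excess risk is $\delta|\widehat\beta_m-\sigma_T|\ge\frac\delta2(\widehat\beta_m-\sigma_T)^2$.

*Thresholds.* Let $s_m=\sum_{j\in T}(1+X_j)/2$. A threshold rule $h$ has risk $\frac12-\frac12\delta\sigma_T\alpha(h)$, where $\alpha(h)$ is the uniform average of $h\chi_T$. Let $A$ be the maximum of $|\alpha(h)|$ over threshold rules.

Since $r$ is even, the threshold rule $x\mapsto-h(-x)$ has coefficient $-\alpha(h)$, so both $A$ and $-A$ are attained. The two central rules differ by $2\cdot\mathbb 1\{s_m=r/2\}$, whence $A\ge\binom r{r/2}2^{-r}\ge(2r)^{-1/2}$. The excess risk of $h$ is
$$\frac{\delta A}2\Big|\frac{\alpha(h)}A-\sigma_T\Big|\ge\frac{\delta A}4\Big(\frac{\alpha(h)}A-\sigma_T\Big)^2.$$

In each case, (9) and (10) give the stated bound. □

### D.2 Proof of Proposition 3.6

Identify $\mathcal X$ with $\mathbb F_2$, and let $s=\lfloor(\rho+\rho')d/2\rfloor$. Draw a uniform matrix $A\in\mathbb F_2^{d\times s}$ and an independent uniform column $g\in\mathbb F_2^d$. Consider two events:

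- the rows of $A$ indexed by $\mathrm{obs}(M)$ are linearly independent;
- the rows of $(A,g)$ indexed by $\mathrm{obs}(M')$ have rank $s+1$.

Any $i$ independent uniform vectors of $\mathbb F_2^j$ are linearly dependent with probability at most $2^{i-j}$. Since $\rho<\rho'$, Hoeffding's inequality shows that the two failure probabilities sum to at most $e^{-2cd}$, for some $c>0$ and all large $d$. Fix $(A,g)$ for which this bound holds over the patterns alone.

Let $X=Av+bg$, where $v\in\mathbb F_2^s$ and $b\in\mathbb F_2$ are independent and uniform. Define two laws $P_\pm$ by $Y=\pm(-1)^b$.

On the first event, $X_{\mathrm{obs}(M)}$ is uniform and independent of $b$. The two laws of the training sample are therefore within total variation $ne^{-2cd}$.

For a pattern $m$ in the second event, $b$ is a function of $X_{\mathrm{obs}(m)}$. Set $\varphi_m=Y(-1)^b$ on these patterns and $\varphi_m=0$ on the others. On the former, $\mu_{P_\pm}(m)=\pm1$. Since $(x-1)^2+(x+1)^2\ge2$ for all $x$,
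$$r_n(\varphi)\ge(1-e^{-2cd})(1-ne^{-2cd}).$$
This is at least $1/2$ when $n\le e^{cd}$ and $d$ is large. □
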